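# Two-Sided Global Error Bounds for Nonconvex Quadratic Programs and Indefinite Linear Complementarity Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

For every quadratic program, convex or not, that is bounded below on a nonempty polyhedron, one gradient projection step yields a residual that equals the distance to the stationary set up to constant factors, on the whole space. For a symmetric linear complementarity problem whose quadratic objective is bounded below on the orthant, it suffices to add $(q^Tx)_+$ to the natural residual. Unless P = NP, neither symmetry nor boundedness can be dropped if the residual is to be computed in polynomial time and the constants are to have polynomial bit length. For an arbitrary solvable problem we determine exactly when three residuals of Mangasarian and Ren are global error bounds, show that deciding this is $\Pi_2^p$-complete, and answer their question on symmetric indefinite matrices.

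## 1 Introduction

Given $M\in\mathbb R^{n\times n}$ and $q\in\mathbb R^n$, the linear complementarity problem LCP$(M,q)$ [CoPS92] asks for an $x$ with

$$x\ge 0,\qquad w:=Mx+q\ge 0,\qquad x^Tw=0. \tag{1}$$

Its solution set $\bar X$ is assumed nonempty. Mangasarian and Ren [MaR94] compared the following residuals as estimates of $\operatorname{dist}(x,\bar X)$:

$$r(x):=\|\min\{x,w\}\|,\qquad s(x):=\|(-w,\,-x,\,x^Tw)_+\|,$$

$$t(x):=\Big\|\Big((-w,-x)_+,\ \sum_i (x_iw_i)_+\Big)\Big\|,\qquad v(x):=\Big\|\Big((-w,-x)_+,\ \sum_i |x_iw_i|\Big)\Big\|.$$

They proved that $r+s$ is a global error bound when $M$ is positive semidefinite. They also proved that $r$ is one when $M$ is an $R_0$-matrix, that is, when LCP$(M,0)$ has only the zero solution. For general $M$ they obtained a global bound only after multiplying by $1+\|x\|$, a factor unrelated to the distance. They left open whether $v+v^{1/2}$ is a global error bound for symmetric $M$. Among their residuals only $r$ is always bounded above by a multiple of the distance. The underlying question is whether the distance can be computed, up to constant factors and at every point, when the problem is not monotone and its solution set may be unbounded.

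Our main result, Theorem 2.2, shows that it can for the stationary set of every quadratic program that is bounded below. More generally, it covers every sum of a quadratic and a convex piecewise linear-quadratic function, provided the sum is bounded below. For (1) the result is particularly simple. If $M$ is symmetric and $\frac12x^TMx+q^Tx$ is bounded below for $x\ge0$, then for some $\tau>0$

$$\tau^{-1}\big(r(x)+(q^Tx)_+\big)\le\operatorname{dist}(x,\bar X)\le\tau\big(r(x)+(q^Tx)_+\big)\qquad\text{for all }x\in\mathbb R^n. \tag{2}$$

As an application, the path of the gradient projection method with a small constant step on such a program has length at most a constant times one plus the initial distance to the stationary set (Theorem 2.3).

Section 3 treats arbitrary solvable problems (1). Theorem 3.1 gives necessary and sufficient conditions for $r+s$, $t+t^{1/2}$ and $v+v^{1/2}$ to be global error bounds. The answer to the symmetric question is no in general. It is yes when the objective is bounded below, and also for almost every $q$. Theorems 3.2 and 3.3 show that the conditions are $\Pi_2^p$-complete, and that estimating the distance within exponential factors is NP-hard if either hypothesis of (2) is removed.

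The closest earlier work is as follows. Robinson [Rob81] and Z.-Q. Luo and Tseng [LuT92] proved that $r$ bounds the distance wherever $r$ is small, for every $M$. Gowda [Gow96] and X.-D. Luo and Tseng [LuT97] determined when $r$ alone is a global bound; see also [FaP03, Chapter 6]. For convex problems, Li [Li95] gave a global bound in terms of the objective gap, and Wang and Lin [WaL14] gave a residual bound on level sets. Luo and Sturm [LuS00] gave Hölder bounds for nonconvex quadratic programs over polytopes. We know of no earlier residual of comparable cost that is globally equivalent to the distance for all quadratic programs that are bounded below.

All norms are Euclidean unless indicated. The operations $\min$ and $(\cdot)_+$ act componentwise. The letter $C$ denotes a positive constant that depends only on the problem data, and on a step size when there is one. Its value may change from line to line.

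## 2 Two-Sided Global Error Bounds for Nonconvex Problems

We first fix the terminology.

**Definition 2.1** *A function $\varphi:\mathbb R^n\to\mathbb R_+$ that vanishes on a nonempty set $S$ is a **global error bound** for $S$ if $\operatorname{dist}(x,S)\le C\varphi(x)$ for all $x$. It is **two-sided** if in addition $\varphi(x)\le C\operatorname{dist}(x,S)$ for all $x$.*

**Definition 2.2** *A function $f:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ is **piecewise linear-quadratic** (PLQ) if its domain is a nonempty finite union of polyhedra $P_i$, on each of which $f$ agrees with a polynomial $f_i$ of degree at most two.*

Neither $f$ nor its domain need be convex. The domain is closed, and $f$ is continuous on it. Let $\partial f$ be the limiting subdifferential [RoW98], and put

$$S:=\{x\mid 0\in\partial f(x)\},\qquad f^*:=\inf f.$$

For a quadratic program, $f$ is a quadratic plus the indicator function of a polyhedron, and $S$ is the set of Karush–Kuhn–Tucker points.

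The first lemma collects the local theory. Its arguments are those of [Rob81] and [LuT92].

**Lemma 2.1** *Let $f$ be PLQ. The graph of $\partial f$ is a finite union of nonempty polyhedra $G$ such that*

$$f(x)-f(x')=\tfrac12(u+u')^T(x-x') \tag{3}$$

*whenever $(x,u)$ and $(x',u')$ lie in the same $G$. Moreover, there exist $H>0$ and $\epsilon\in(0,1]$ with the following properties.*

1. *If $(x,u)\in G$ and $G$ contains a pair with second component $u'$, then it contains a pair $(x',u')$ with $\|x-x'\|\le H\|u-u'\|$.*
2. *If $u\in\partial f(x)$ and $\|u\|\le\epsilon$, then some $\bar x\in S$ satisfies $\|x-\bar x\|\le H\|u\|$ and $|f(x)-f(\bar x)|\le \frac12H\|u\|^2$.*
3. *The function $f$ takes finitely many values on $S$.*

**Proof.** The hyperplanes defining the $P_i$ partition the domain into finitely many relatively open convex cells. If a cell $A$ meets $P_i$, then $A\subset P_i$, and the normal cone of $P_i$ is the same polyhedral cone $N_{i,A}$ at all points of $A$. The regular subgradients at $x\in A$ are the vectors $u$ satisfying

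$$u-\nabla f_i(x)\in N_{i,A}\qquad\text{for all } i \text{ with } A\subset P_i.$$

If such pairs $(x,u)$ exist, their closure is the polyhedron $G$ defined by the same conditions with $x\in\operatorname{cl}A$. Since $f$ is continuous on its domain, these closures make up the graph of $\partial f$. Each $N_{i,A}$ is orthogonal to the differences of points of $\operatorname{cl}A$. Hence (3) follows from the identity

$$f_i(x)-f_i(x')=\tfrac12(\nabla f_i(x)+\nabla f_i(x'))^T(x-x').$$

Part 1 is Hoffman's bound [Hof52] for the inequalities defining $G$, with $u'$ held fixed. The projection of each $G$ on the $u$-space is closed. Choose $\epsilon$ so that every projection that misses $0$ also misses the closed ball of radius $\epsilon$. Part 2 then follows from part 1 with $u'=0$, together with (3). Part 3 is (3) with $u=u'=0$. **Q.E.D.**

The next lemma uses the perturbation behind Ekeland's principle [Eke74].

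**Lemma 2.2** *Let $f$ be PLQ and bounded below. Then $S$ is nonempty, and*

$$\operatorname{dist}(x,S)\le \frac{f(x)-f^*}{\epsilon}+H\epsilon\qquad\text{for all }x\in\operatorname{dom}f.$$

**Proof.** The function $f(\cdot)+\epsilon\|\cdot-x\|$ is lower semicontinuous and coercive, so it has a minimizer $y$. Comparison with the value at $x$ gives $\epsilon\|y-x\|\le f(x)-f^*$. By the sum rule for a Lipschitz summand [RoW98, 10.10], $\partial f(y)$ contains a vector of norm at most $\epsilon$. Now apply part 2 of Lemma 2.1 at $y$. **Q.E.D.**

This estimate is not two-sided, because $f(x)-f^*$ can be much larger than the distance. We therefore replace $f$ by

$$\ell(x,u):=2f(x)-u^Tx,\qquad u\in\partial f(x),$$

in which the quadratic terms cancel. The same expression measures nonquadratic behavior at infinity in critical point theory [CoM94].

**Theorem 2.1** *Let $f$ be PLQ and bounded below. Then for all $x$ and all $u\in\partial f(x)$,*

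$$\operatorname{dist}(x,S)\le C\big(\|u\|+\min\{1,\|u\|\}\,\ell(x,u)_+\big) \tag{4}$$

*and*

$$|f(x)-\ell(x,u)|\le C(1+\|u\|^2). \tag{5}$$

**Proof.** Fix a pair $(x_G,u_G)$ in each $G$, and let $(x,u)\in G$. By (3),

$$\ell(x,u)=\ell(x_G,u_G)+u_G^Tx-x_G^Tu. \tag{6}$$

Thus $\ell$ is affine on $G$. By Lemma 2.1 there is a pair $(x',u_G)\in G$ with

$$\|x-x'\|\le H\|u-u_G\|\le C(1+\|u\|). \tag{7}$$

Equation (3) gives $f(x')=f(x_G)+u_G^T(x'-x_G)$. Subtracting (6), we obtain

$$|f(x')-\ell(x,u)|=|u_G^T(x'-x)+x_G^Tu-f(x_G)|\le C(1+\|u\|). \tag{8}$$

By (3) and (7), $|f(x)-f(x')|\le C(1+\|u\|^2)$. Together with (8), this proves (5).

Next apply Lemma 2.2 at $x'$. With (7) and (8) it gives

$$\operatorname{dist}(x,S)\le C\big(1+\|u\|+\ell(x,u)_+\big).$$

If $\|u\|\ge\epsilon$, then $1\le\min\{1,\|u\|\}/\epsilon$, and (4) follows. If $\|u\|<\epsilon$, then (4) follows from part 2 of Lemma 2.1. **Q.E.D.**

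Now let $f=g+h$, where $g$ is a polynomial of degree at most two and $h$ is convex and PLQ. This class contains all quadratic programs over polyhedra. It also contains least squares with the nonconvex SCAD and MCP penalties, since these become convex when a quadratic is added. Fix any $\gamma>0$ and define

$$y(x):=\arg\min_y\Big\{h(y)+\frac1{2\gamma}\|y-x+\gamma\nabla g(x)\|^2\Big\},$$

$$u(x):=\frac{x-y(x)}{\gamma}+\nabla g(y(x))-\nabla g(x).$$

For a quadratic program, $y(x)$ is the projection of $x-\gamma\nabla g(x)$ on the feasible set. Since $\partial f=\nabla g+\partial h$, we have $u(x)\in\partial f(y(x))$, and $S$ is the set of fixed points of $y$. Put

$$R(x):=\|x-y(x)\|,\qquad \Lambda(x):=\ell(y(x),u(x)).$$

**Theorem 2.2** *Let $f=g+h$ be bounded below, where $g$ is a polynomial of degree at most two and $h$ is convex and PLQ. Then*

$$E(x):=R(x)+\min\{1,R(x)\}\,|\Lambda(x)|$$

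*is a two-sided global error bound for $S$.*

**Proof.** We have $\|u(x)\|\le CR(x)$ and $\operatorname{dist}(x,S)\le R(x)+\operatorname{dist}(y(x),S)$. Hence (4) gives

$$\operatorname{dist}(x,S)\le C\big(R(x)+\min\{1,R(x)\}\Lambda(x)_+\big)\le CE(x). \tag{9}$$

For the reverse inequality, recall that the proximal map of a convex PLQ function is piecewise affine [RoW98, 12.30]. Thus $\mathbb R^n$ is covered by finitely many closed polyhedra, on each of which $x\mapsto(y(x),u(x))$ is affine and takes its values in a single $G$. By (6), $\Lambda$ is affine on each of them. Therefore both $R$ and $\Lambda$ are Lipschitz on $\mathbb R^n$.

On $S$ we have $R=0$ and $\Lambda=2f$, and $f$ takes finitely many values there. Consequently

$$R(x)\le C\operatorname{dist}(x,S),\qquad |\Lambda(x)|\le C(1+\operatorname{dist}(x,S)). \tag{10}$$

It follows that $E(x)\le CR(x)+C\operatorname{dist}(x,S)\le C\operatorname{dist}(x,S)$. **Q.E.D.**

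**Corollary 2.1** *Let $M$ be symmetric, and let $g(x)=\frac12x^TMx+q^Tx$ be bounded below on $\mathbb R^n_+$. Then $\bar X$ is nonempty and (2) holds.*

**Proof.** Let $h$ be the indicator function of $\mathbb R^n_+$ and let $\gamma=1$. Then $S=\bar X$, $R=r$ and $y=(x-w)_+$. The vector $u-\nabla g(y)=x-w-y$ is orthogonal to $y$, so

$$\Lambda(x)=2g(y)-\nabla g(y)^Ty=q^Ty\le q^Tx+\|q\|\,r(x).$$

The right inequality in (2) now follows from (9).

Boundedness of $g$ implies $x^TMx\ge0$ for $x\ge0$. Hence $q^T\bar x=-\bar x^TM\bar x\le0$ for $\bar x\in\bar X$. The function $r(x)+(q^Tx)_+$ therefore vanishes on $\bar X$. It is Lipschitz, which gives the left inequality. **Q.E.D.**

**Remark 2.1** The earlier residuals do not have this property. Let

$$M=\begin{bmatrix}0&1\\1&0\end{bmatrix},\qquad q=\begin{bmatrix}1\\0\end{bmatrix}.$$

Then $g=x_1x_2+x_1\ge0$ on the orthant, and $\bar X=\{(0,\mu)\mid\mu\ge0\}$. For $k\ge1$, the point $(k,0)$ is at distance $k$ from $\bar X$, although $r=1$. The point $(1,k)$ is at distance $1$, although $s$, $t$, $v$ and $(1+\|x\|)r$ all exceed $k$. The residual in (2) equals $k+1$ at the first point and $1+\sqrt2$ at the second.

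**Remark 2.2** For rational data of bit length $L$, (2) holds with $\tau\le2^{\operatorname{poly}(L)}$. Indeed, the sets $G$ may be taken to be the $2^n$ polyhedra obtained by fixing a complementarity pattern in

$$x\ge0,\qquad Mx+q-u\ge0,\qquad x^T(Mx+q-u)=0.$$

Each contains $(0,q)$. The constants in the proof are then polynomial in $\|M\|$, $\|q\|$, $H$, $1/\epsilon$ and $|f^*|$. Here $H$ is a Hoffman constant, and $\epsilon$ can be obtained from the nonzero optimal values of the linear programs $\min_G\|u\|_\infty$. By the Frank–Wolfe theorem and (3), $f^*$ is the value of $g$ at a vertex of one of the sets $\{x\mid(x,0)\in G\}$. The standard size estimates for linear systems [Sch86, Chapter 10] apply to all three quantities.

We next apply these estimates to the iteration $x^{k+1}=y(x^k)$, which for a quadratic program is gradient projection. Convergence of such methods is known from the local theory [LuT92]. The point of the following theorem is the linear dependence on the initial distance. The objective gap, which controls the usual estimates, can be of the order of the square of that distance.

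**Theorem 2.3** *Let $f$ be as in Theorem 2.2, and let $\gamma\|\nabla^2g\|\le1$. For any $x^0\in\mathbb R^n$, put $D:=1+\operatorname{dist}(x^0,S)$. Then $x^k$ converges to a point of $S$, and*

$$\sum_{k\ge0}\|x^{k+1}-x^k\|\le CD.$$

*For $0<\eta\le1$, at most $C(D+\log(1/\eta))$ iterates satisfy $\operatorname{dist}(x^k,S)>\eta$. The constant $C$ does not depend on $x^0$ or $\eta$.*

**Proof.** Write $R_k=R(x^k)$, $\delta_k=\operatorname{dist}(x^k,S)$ and $F_k=f(x^k)-f^*$. We have $\|u(x^k)\|\le2R_k/\gamma$. The usual descent inequality gives the first estimate below, and (5) with (10) gives the second:

$$R_k^2\le2\gamma(F_k-F_{k+1})\quad(k\ge1),\qquad F_{k+1}\le C(1+\delta_k+R_k^2)\quad(k\ge0). \tag{11}$$

By (10), $R_0\le CD$, and hence $F_1\le CD^2$.

Let $K$ be the first $k\ge1$ with $R_k^2\le1+\delta_k$. It exists because $R_k\to0$. For $1\le k<K$, (11) gives $F_{k+1}\le C(F_k-F_{k+1})$. Thus $F_1,\dots,F_K$ decrease geometrically, at a rate independent of $x^0$. Since $R_k\le(2\gamma F_k)^{1/2}$, we get $\sum_{k\le K}R_k\le CD$. Therefore $\delta_K\le CD$, and (11) yields

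$$F_{K+1}\le CD,\qquad \sum_{k>K}R_k^2\le CD.$$

Put $\eta_0=\gamma\epsilon/2$. It follows that the steps with $R_k>\eta_0$ have total length at most $CD$. Their number is therefore also at most $CD$.

Now let $\theta\le\eta_0$, and consider the indices $k\ge1$ with $\theta/2<R_k\le\theta$. By Lemma 2.1, each corresponding value $f(x^{k+1})$ lies within $C\theta^2$ of the finite set $f(S)$. By (11), any two of these values differ by at least $\theta^2/(8\gamma)$. So there are at most $C$ such indices.

Summing over $\theta=2^{-j}\eta_0$ proves the length bound. The iterates thus converge, and their limit is a fixed point of $y$. The same summation bounds the number of iterates with $\delta_k>\eta$, because $\delta_k\le CR_k$ when $R_k\le\eta_0$. **Q.E.D.**

The example $f(x)=x$ on $x\ge0$ shows that the dependence on $D$ cannot be improved in either bound.

**Corollary 2.2** *Let $f$ be as in Theorem 2.2, and let $S^*$ be its set of local minimizers. Then for all $x$,*

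$$C^{-1}E(x)\le\operatorname{dist}(x,S^*)\le C(1+E(x)).$$

**Proof.** Since $S^*\subset S$, it suffices to show that $S$ lies within a bounded distance of $S^*$. Let $\bar x\in S\setminus S^*$. Choose $x^0$ with $\|x^0-\bar x\|\le1$ and $f(x^0)<f(\bar x)$. Theorem 2.3, with a small enough fixed step, produces a point of $S$ within distance $C$ of $\bar x$ at which $f$ is smaller. Since $f(S)$ is finite, a bounded number of repetitions reaches $S^*$. **Q.E.D.**

Local minimizers cannot be replaced here by global ones. On $\mathbb R^2_+$, the function $x_1x_2+\frac12x_2^2-x_2$ has the unique global minimizer $(0,1)$, while $(k,0)$ is stationary for every $k\ge1$.

## 3 Exact Comparison of Residuals for an Arbitrary LCP

In this section $M$ is any square matrix. Along with the residuals of [MaR94], we consider

$$e(x):=r(x)+\min\{1,r(x)\}\,|q^Tx|,$$

a version of the residual in (2) that vanishes on $\bar X$ for every $M$.

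**Definition 3.1** *A **direction** is a nonzero solution $d$ of LCP$(M,0)$. For $x\in\mathbb R^n$, let $\pi_d(x)$ be the vector formed by the components $(Mx+q)_i$ with $d_i>0$ and the components $x_i$ with $(Md)_i>0$. The direction $d$ is **attained** if $\pi_d(\bar x)=0$ for some $\bar x\in\bar X$.*

Thus $d$ is attained exactly when $\bar X$ contains a half-line $\{\bar x+\lambda d\mid\lambda\ge0\}$. Part 1 of the next theorem is a form of the criterion of [Gow96] and [LuT97], and is included for comparison.

**Theorem 3.1** *Let LCP$(M,q)$ be solvable.*

1. *$r$ is a global error bound if and only if every direction is attained.*
2. *$r+s$ is a global error bound if and only if $M$ is positive semidefinite or every direction is attained.*
3. *$t+t^{1/2}$ is a global error bound if and only if every direction $d$ for which $\pi_d(x)\le0$ has a solution $x\in\mathbb R^n$ is attained.*
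4. *$v+v^{1/2}$ is a global error bound if and only if every direction $d$ for which $\pi_d(x)=0$ has a solution $x\in\mathbb R^n$ is attained.*
5. *$e$ is a global error bound if and only if every direction with $q^Td=0$ is attained. If in addition every attained direction has $q^Td=0$, then $e$ is two-sided.*

**Proof.** Write $z(x)=(x,Mx+q)\in\mathbb R^{2n}$, and let $j'$ be the index complementary to $j$. Let $J(d)$ be the support of $(d,Md)$. Then $\pi_d(x)$ consists of the numbers $z_{j'}(x)$ with $j\in J(d)$.

*Necessity.* Let $d$ be a direction that is not attained. Every solution $\bar x$ has $z_{j'}(\bar x)>0$, and hence $z_j(\bar x)=0$, for some $j\in J(d)$. So there is a $c>0$ such that

$$\operatorname{dist}(x+\lambda d,\bar X)\ge c\lambda-C(1+\|x\|)\qquad\text{for all }x\text{ and all }\lambda\ge0. \tag{12}$$

Along $x+\lambda d$, the components $z_j$ with $j\in J(d)$ tend to $+\infty$, and all other components are constant. Hence $r$ is eventually constant. The same is true of $t$ if $\pi_d(x)\le0$, of $v$ if $\pi_d(x)=0$, and of $e$ if $q^Td=0$. This proves necessity in parts 1, 3, 4 and 5.

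For part 2, suppose also that $M$ is not positive semidefinite. Choose $p$ with $p^TMp<0$. By scaling $p$ and changing its sign if necessary, arrange that

$$p^TMp+q^Td<0,\qquad p^T(M+M^T)d\le0.$$

At $x=\lambda p+\lambda^2d$ with $\lambda$ large,

$$x^T(Mx+q)=\lambda^3p^T(M+M^T)d+\lambda^2(p^TMp+q^Td)+\lambda q^Tp<0.$$

Moreover, $z(x)$ is within $O(\lambda)$ of the nonnegative complementary vector $\lambda^2(d,Md)$. Thus $r(x)+s(x)=O(\lambda)$. By (12), the distance is at least $c\lambda^2-O(\lambda)$, so $r+s$ is not a global error bound.

*Sufficiency.* Part 2 follows from part 1 and the result of [MaR94] for positive semidefinite $M$. Let $\varphi$ be the residual in one of the other parts. We have $r\le C\varphi$, since

$$|\min\{a,b\}|\le(-a)_++(-b)_++(ab)_+^{1/2}.$$

Suppose that $\operatorname{dist}(x^k,\bar X)>k\varphi(x^k)$ for all $k$. By [Rob81] and [LuT92], there is an $\epsilon_0>0$ such that $\operatorname{dist}(x,\bar X)\le Cr(x)$ whenever $r(x)\le\epsilon_0$. Hence $r(x^k)>\epsilon_0$ for large $k$. With $\rho_k:=1+\varphi(x^k)$, we therefore have

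$$\operatorname{dist}(x^k,\bar X)/\rho_k\to\infty. \tag{13}$$

Pass to a subsequence on which one set $B\subset\{1,\dots,2n\}$ selects a largest member of each complementary pair of $z(x^k)$. Consider the polyhedral cone

$$K_B:=\{d\mid(d,Md)\ge0,\ (d,Md)_j=0\text{ for }j\notin B\}.$$

In part 5, add the equation $q^Td=0$ to its definition. The point $x^k$ violates these constraints by $O(\rho_k)$. Let $d^1,\dots,d^m$ be nonzero generators of the cone. By Hoffman's bound,

$$x^k=\sum_i\mu_i^kd^i+O(\rho_k),\qquad\mu_i^k\ge0.$$

On a further subsequence, $\mu_i^k/\rho_k$ tends to infinity for $i$ in some set $I$ and is bounded for the other $i$. By (13), $I$ is nonempty. Put $d=\sum_{i\in I}d^i$.

If $d$ were attained at $\bar x$, then $\bar x+\sum_{i\in I}\mu_i^kd^i$ would be a solution within $O(\rho_k)$ of $x^k$, contrary to (13). So $d$ is not attained. This proves sufficiency in parts 1 and 5.

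For $j\in J(d)$ we have $z_j(x^k)/\rho_k\to+\infty$. In part 3, $z_j(x^k)z_{j'}(x^k)\le\rho_k$, so $\pi_d(x^k)_+\to0$. In part 4, $|z_j(x^k)z_{j'}(x^k)|\le\rho_k$, so $\pi_d(x^k)\to0$. A linear system whose violation can be made arbitrarily small is solvable. Hence $\pi_d(x)\le0$, respectively $\pi_d(x)=0$, has a solution, and $d$ violates the stated condition.

Finally, $\bar X$ is a finite union of polyhedra whose nonzero recession directions are attained. If all attained directions are orthogonal to $q$, then $q^Tx$ is bounded on $\bar X$. Thus $|q^Tx|\le C(1+\operatorname{dist}(x,\bar X))$, and $e(x)\le C\operatorname{dist}(x,\bar X)$ as in Theorem 2.2. **Q.E.D.**

Part 2 says that outside the monotone class, adding $s$ never turns $r$ into a global error bound. In particular, the two matrix classes found in [MaR94] are the only ones.

**Corollary 3.1** *The residual $r+s$ is a global error bound for every $q$ for which LCP$(M,q)$ is solvable if and only if $M$ is positive semidefinite or an $R_0$-matrix.*

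**Proof.** An $R_0$-matrix has no directions, so sufficiency follows from part 2. For necessity, choose $q>0$ outside the ranges of all singular matrices formed by taking, for each $i$, the $i$th column of either $I$ or $-M$. Then $\bar X$ is finite and contains $0$, so no direction is attained. By part 2, either $M$ is positive semidefinite or there are no directions. **Q.E.D.**

The next corollary shows that no residual built from a scalar complementarity function, such as the Fischer–Burmeister function or its penalized variants, is a global error bound on a problem where $v+v^{1/2}$ fails.

**Corollary 3.2** *Let $\psi:\mathbb R^2\to\mathbb R$ vanish whenever $a\ge0$, $b\ge0$ and $ab=0$, and let $\Psi:\mathbb R^n\to\mathbb R_+$ be arbitrary. If $v+v^{1/2}$ is not a global error bound for a solvable LCP, then neither is*

$$\Psi\big(\psi(x_1,w_1),\dots,\psi(x_n,w_n)\big),$$

*even after multiplication by a factor that is $o(\|x\|)$ at infinity.*

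**Proof.** By part 4, there are an unattained direction $d$ and an $x$ with $\pi_d(x)=0$. Along $x+\lambda d$, each pair $(x_i,w_i)$ is either constant or eventually nonnegative and complementary. The residual is thus eventually constant, while the distance grows linearly by (12). **Q.E.D.**

We now turn to the symmetric question. A *principal subproblem* is a problem LCP$(M_{\alpha\alpha},q_\alpha)$ with $\emptyset\ne\alpha\subset\{1,\dots,n\}$. All principal subproblems are solvable if $q\ge0$. By Lemma 2.2, they are also solvable under the hypotheses of Corollary 2.1.

**Corollary 3.3** *Let LCP$(M,q)$ be solvable.*

1. *If $M$ is symmetric and every principal subproblem is solvable, then $v+v^{1/2}$ is a global error bound and $e$ is a two-sided one.*
2. *If $M$ is symmetric and $q$ lies outside a finite union of hyperplanes determined by $M$, then $v+v^{1/2}$ is a global error bound.*
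3. *If $M$ is positive semidefinite or an $R_0$-matrix, then $e$ is a two-sided global error bound.*

**Proof.** For symmetric $M$,

$$q^Td=d^T(Mx+q)-x^TMd. \tag{14}$$

Hence $\pi_d(x)=0$ implies $q^Td=0$.

For part 1, it remains to show that a direction with $q^Td=0$ is attained. The set $\alpha=\{i\mid(Md)_i=0\}$ contains the support of $d$. Extend a solution of the subproblem on $\alpha$ by zeros to a vector $x$. Then $x^TMd=0$. By (14), the nonnegative vector $(Mx+q)_\alpha$ vanishes on the support of $d$. For large $\lambda$, the point $\bar x=x+\lambda d$ therefore solves (1) and has $\pi_d(\bar x)=0$.

For part 2, fix finitely many nonzero generators for the cones $K_B$, and let $q$ be orthogonal to none of them. If $\pi_d(x)=0$ for a direction $d$, then $\pi_{d'}(x)=0$ for any generator $d'$ that occurs with positive weight in $d$. This gives $q^Td'=0$, which is excluded. The condition in part 4 of Theorem 3.1 thus holds vacuously.

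For part 3, an $R_0$-matrix has no directions. If $M$ is positive semidefinite, every direction satisfies $(M+M^T)d=0$. For $\bar x\in\bar X$ we then have $q^Td=d^T(M\bar x+q)+\bar x^TMd$, a sum of nonnegative terms. So $d$ is attained exactly when $q^Td=0$. **Q.E.D.**

**Remark 3.1** Symmetry alone is not enough, so the question of [MaR94] has a negative answer as posed. Let

$$M=\begin{bmatrix}0&1&0\\1&0&1\\0&1&0\end{bmatrix},\qquad q=\begin{bmatrix}0\\0\\-1\end{bmatrix}.$$

Then $w=(x_2,\ x_1+x_3,\ x_2-1)$ and $\bar X=\{(0,\mu,0)\mid\mu\ge1\}$. At $x=(k,0,0)$ with $k>0$, each of $r,s,t,v,e$ equals $1$, while the distance exceeds $k$.

The last two theorems show that the difficulty behind this example is computational.

**Theorem 3.2** *Let $\varphi$ be one of $r$, $r+s$, $t+t^{1/2}$, $v+v^{1/2}$ and $e$. Given rational $M$ and $q$ and one rational solution of LCP$(M,q)$, it is $\Pi_2^p$-complete to decide whether $\varphi$ is a global error bound. This remains true for symmetric $M$.*

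**Proof.** Whether $d$ is attained depends only on $J(d)$. Given a set $J$ that contains no complementary pair, linear programming decides whether it equals $J(d)$ for a direction meeting the relevant side condition in Theorem 3.1. That direction is attained if and only if there is a set $B\supset J$, containing one index from each pair, for which the system

$$z(x)\ge0,\qquad z_j(x)=0\quad(j\notin B)$$

is solvable. Positive semidefiniteness can be tested in polynomial time. The problem is therefore in $\Pi_2^p$.

For hardness, consider a sentence $\forall a\,\exists b\ \Phi(a,b)$, where $\Phi$ is in conjunctive normal form with $m$ clauses of at most three literals. Deciding its truth is $\Pi_2^p$-complete [Wra76]. Add a universal variable $a_0$, and insert the literal $a_0$ in every clause. This preserves the truth value, and any assignment with $a_0$ true satisfies the new formula.

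Introduce a variable $x_l$ for each literal $l$, whose negation we write $\bar l$, and a variable $x_c$ for each clause $c$. Define $w=Mx+q$ by

$$\begin{aligned}
w_l&=x_{\bar l}+\sum_{c\ni l}x_c &&(l\text{ universal}),\\
w_l&=1-x_l+2x_{\bar l}+\sum_{c\ni l}x_c &&(l\text{ existential}),\\
w_c&=-1-(4m+1)x_c+\sum_{l\in c}x_l.
\end{aligned} \tag{15}$$

The matrix $M$ is symmetric and not positive semidefinite.

In a solution or a direction, the components $l$ and $\bar l$ are never both positive, since the sum of the two corresponding slacks would then be positive. In a solution, $w_c\ge0$ forces a literal of $c$ to have a positive component. Thus the literals with $x_l>0$ are consistent and meet every clause. Conversely, the indicator vector of the true literals of a satisfying assignment, with all $x_c=0$, is a solution.

Let $d$ be a direction, and suppose that its largest clause component $d_c$ is positive. A universal literal $l\in c$ has $(Md)_l>0$, so $d_l=0$. An existential literal with $d_l>0$ has $d_l=\sum_{c'\ni l}d_{c'}\le md_c$. Hence $(Md)_c\le-d_c<0$, which is impossible. So all clause components vanish, and then so do all existential components. The directions are therefore exactly the nonzero nonnegative vectors supported on a consistent set of universal literals. Such a direction is attained if and only if this set extends to a satisfying assignment.

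Consequently all directions are attained if and only if the sentence is true. Every direction satisfies $q^Td=0$ and $\pi_d(0)=0$. By Theorem 3.1, each of the five residuals is a global error bound exactly when the sentence is true. **Q.E.D.**

**Theorem 3.3** *Consider either of the following classes of solvable rational LCPs:*

1. *those with $M$ symmetric;*
2. *those with $M\ge0$ entrywise and $\frac12x^TMx+q^Tx$ bounded below on $\mathbb R^n_+$.*

*Suppose that there are a polynomial $p$ and a polynomial-time algorithm that, given a problem of bit length $L$ in the class and a rational point $x$, returns a number $\varphi$ with*

$$2^{-p(L)}\operatorname{dist}(x,\bar X)\le\varphi\le2^{p(L)}\operatorname{dist}(x,\bar X).$$

*Then P = NP.*

**Proof.** Given a formula $\Phi$ in conjunctive normal form with three literals per clause, we construct a solvable problem in the class and a unit coordinate vector $d$ such that, for all $\lambda>0$,

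$$\operatorname{dist}(\lambda d,\bar X)\le\sqrt n\ \text{ if }\Phi\text{ is satisfiable},\qquad \operatorname{dist}(\lambda d,\bar X)\ge\lambda\ \text{ otherwise}.$$

One call with $\lambda=n\,2^{2\lceil p(L)\rceil+1}$, a number of polynomial bit length, then decides satisfiability.

For class 1, use (15) with all variables of $\Phi$ existential, and let $d$ be the coordinate vector of $\bar a_0$. If $\Phi$ is satisfiable, there is a solution $\bar x\in\{0,1\}^n$ such that every $\bar x+\lambda d$ is a solution. Otherwise every solution has $x_{a_0}>0$, and hence $x_{\bar a_0}=0$.

For class 2, use variables $x_l$ and $x_c$ for the literals and clauses of $\Phi$, and one more variable $x_0$. Set

$$w_l=x_{\bar l},\qquad w_c=-1+x_c+\sum_{l\in c}x_l,\qquad w_0=\sum_cx_c.$$

Here $M\ge0$, and on the orthant the objective is at least $\sum_c(\frac12x_c^2-x_c)$, which is bounded below. Setting all $x_c=1$ and the other variables to zero gives a solution. Let $d$ be the coordinate vector of $x_0$. A satisfying assignment gives a solution with $x_l\in\{0,1\}$, all $x_c=0$ and $x_0=\lambda$. If $\Phi$ is unsatisfiable, every solution has some $x_c>0$, and hence $x_0=0$. **Q.E.D.**

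By Corollary 2.1 and Remark 2.2, such an algorithm does exist when symmetry and boundedness hold together, and it needs only one matrix–vector product.

## 4 Conclusion

Table 1 collects the results for solvable LCPs. An entry "local" means that the bound holds where the residual is small, but is not global for some problem in the class. An entry "global" means that the bound always holds on $\mathbb R^n$, but is not always two-sided. The failures follow from Theorem 3.1, Remarks 2.1 and 3.1, and the one-dimensional problems $(M,q)=(0,1)$ and $(1,0)$. The upper bounds in the first four columns of the first two rows are contained in [MaSh86] and [MaR94].

**Table 1.** Strongest guarantee of each residual on each class

| Class | $r$ | $r+s$ | $t+t^{1/2}$ | $v+v^{1/2}$ | $e$ |
|---|---|---|---|---|---|
| positive semidefinite | local | global | global | global | two-sided |
| $R_0$ | two-sided | global | global | global | two-sided |
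| symmetric, objective bounded below | local | local | local | global | two-sided |
| symmetric | local | local | local | local | local |

The residual $e$ costs one inner product more than $r$, and it is equivalent to the distance on each of the first three classes. Unless P = NP, no polynomial-time residual with constants of polynomial bit length is equivalent to the distance on the fourth.

## References

[CoM94] D. G. Costa & C. A. Magalhães: "Variational elliptic problems which are nonquadratic at infinity", Nonlinear Analysis 23, 1994, 1401-1412.

[CoPS92] R. W. Cottle, J.-S. Pang & R. E. Stone: *The Linear Complementarity Problem*, Academic Press, 1992.

[Eke74] I. Ekeland: "On the variational principle", Journal of Mathematical Analysis and Applications 47, 1974, 324-353.

[FaP03] F. Facchinei & J.-S. Pang: *Finite-Dimensional Variational Inequalities and Complementarity Problems*, Springer, 2003.

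[Gow96] M. S. Gowda: "An analysis of zero set and global error bound properties of a piecewise affine function via its recession function", SIAM Journal on Matrix Analysis and Applications 17, 1996, 594-609.

[Hof52] A. J. Hoffman: "On approximate solutions of systems of linear inequalities", Journal of Research of the National Bureau of Standards 49, 1952, 263-265.

[Li95] W. Li: "Error bounds for piecewise convex quadratic programs and applications", SIAM Journal on Control and Optimization 33, 1995, 1510-1529.

[LuS00] Z.-Q. Luo & J. F. Sturm: "Error bounds for quadratic systems", in *High Performance Optimization*, Kluwer, 2000, 383-404.

[LuT92] Z.-Q. Luo & P. Tseng: "Error bound and convergence analysis of matrix splitting algorithms for the affine variational inequality problem", SIAM Journal on Optimization 2, 1992, 43-54.

[LuT97] X.-D. Luo & P. Tseng: "On a global projection-type error bound for the linear complementarity problem", Linear Algebra and Its Applications 253, 1997, 251-278.

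[MaR94] O. L. Mangasarian & J. Ren: "New error bounds for the linear complementarity problem", Computer Sciences Technical Report 1156, University of Wisconsin, 1993; journal version in Mathematical Programming 66, 1994, 241-255.

[MaSh86] O. L. Mangasarian & T.-H. Shiau: "Error bounds for monotone linear complementarity problems", Mathematical Programming 36, 1986, 81-89.

[Rob81] S. M. Robinson: "Some continuity properties of polyhedral multifunctions", Mathematical Programming Study 14, 1981, 206-214.

[RoW98] R. T. Rockafellar & R. J.-B. Wets: *Variational Analysis*, Springer, 1998.

[Sch86] A. Schrijver: *Theory of Linear and Integer Programming*, Wiley, 1986.

[WaL14] P.-W. Wang & C.-J. Lin: "Iteration complexity of feasible descent methods for convex optimization", Journal of Machine Learning Research 15, 2014, 1523-1548.

[Wra76] C. Wrathall: "Complete sets and the polynomial-time hierarchy", Theoretical Computer Science 3, 1976, 23-33.
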